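# Outlier Privacy under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui and Pass proved that an algorithm which protects only outliers is differentially private in a distributional sense, provided that individuals are sampled independently with probabilities in $[p,p']$. Their privacy parameter contains a term $\ln R$, where $R=\frac{p'(1-p)}{p(1-p')}$, which does not shrink as the outlier threshold $k$ grows. We remove both this term and the independence assumption. We define the *repulsion* of a sampling design, and show that bounded repulsion yields an arbitrarily small sampling term, with $\delta$ exponentially small in $k$ and with the optimal exponent. This covers positively dependent designs, strongly Rayleigh designs, and pairwise interaction models with no high-temperature assumption. We also settle the case of arbitrary dependence with conditional sampling probabilities in $[p,p']$. There $\ln R$ is the exact threshold: we determine the optimal exponent of $\delta$ above it, and the positive limit of $\delta$ below it.

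## 1 Introduction

Statistical agencies often publish large counts exactly and withhold small ones. Such a release cannot satisfy differential privacy [DMNS06], since an adversary who knows all the other records can subtract them. However, the adversary is usually unsure who took part in the study, and this uncertainty can play the role of noise.

Lui and Pass [LP15] made this precise for a general class of algorithms. A record is a *$k$-outlier* if the algorithm treats at most $k$ records of the data set as interchangeable with it. An algorithm is *$(k,\epsilon)$-simple outlier private* if it gives $\epsilon/k$-differential privacy to $k$-outliers. Suppose that individuals are sampled independently, all but $\ell<k-1$ of them with probability in $[p,p']\cup\{0\}$. Theorem 22 of [LP15] states that for $0<\eta\le\ln2$, every such algorithm satisfies distributional differential privacy with

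$$\epsilon_{DP}=\max\Big\{\frac\epsilon k,\ \ln R+\eta\Big\},\qquad \delta_{DP}=\max\Big\{\frac1p,\frac1{1-p'}\Big\}\,e^{-\Omega((k-\ell)(1-p')^2\eta^2)},\tag{1}$$

where $R=\frac{p'(1-p)}{p(1-p')}$.

**Dependent Sampling.** Both the hypothesis and the conclusion of this theorem are restrictive, as the next example illustrates.

**Example 1** (A Health Survey)**.** A survey publishes a histogram in which counts of at most $k$ are suppressed. Suppose that people respond independently, at rates between 1% and 10%. Then $R=11$, so (1) gives $\epsilon_{DP}>2.39$ however large $k$ is.

Now suppose that the survey admits at most one person per household, and that it spreads by word of mouth, so that a response can raise the odds of people in other households. Each household responds with probability at most 10%, whatever the others do. This sampling is dependent, so it lies outside the setting of (1).

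In both situations, our results show that $k=\ell+155$ suffices for $\epsilon_{DP}=0.5$ and $\delta_{DP}=10^{-6}$.

**Measuring Dependence by Repulsion.** Given a sample, every individual outside it has some conditional odds of joining. If one individual joins, that individual's own odds disappear, and the odds of others may fall. The *repulsion* of a design is the largest total loss of odds that one new participant can cause. Increases in odds are not counted. Independent sampling at rates at most $p'$ has repulsion at most $p'/(1-p')$, and both designs in Example 1 have repulsion at most $1/9$.

### 1.1 Our Results

For $\kappa,\eta>0$ and $x=e^{-\eta}$, let

$$I_\kappa(\eta)=\int_x^1\frac{r-x}{r(\kappa+r)}\,dr=\Big(1+\frac x\kappa\Big)\ln\frac{1+\kappa}{\kappa+x}+\frac x\kappa\ln x.\tag{2}$$

**Designs with Bounded Repulsion.** Our main result (Theorem 8) says that if the repulsion is at most $\kappa$, apart from $\ell$ unrestricted individuals, then for every $\eta>0$, every $(k,\epsilon)$-simple outlier private algorithm satisfies distributional differential privacy with

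$$\epsilon_{DP}=\max\Big\{\frac\epsilon k,\ \eta\Big\},\qquad\delta_{DP}=2e^{-(k-\ell)I_\kappa(\eta)}.$$

For $\kappa=p'/(1-p')$, our class strictly contains the class in (1), and $\delta_{DP}\le2e^{-(k-\ell)(1-p')\eta^2/4}$ when $\eta\le1$. Thus $\ln R$ and all dependence on $p$ disappear, and the exponent improves by a factor of order $1/(1-p')$. The exponent $I_\kappa(\eta)$ is optimal for all $\kappa$ and $\eta$ (Theorem 13). The lower bound uses independent sampling, so dependence of bounded repulsion costs nothing in the exponent.

**Designs with Arbitrary Dependence.** Suppose we only know that each individual's probability of being sampled, conditioned on everyone else, lies in $[p,p']$. For fixed $p<p'$ and fixed $\epsilon_{DP}\ge\epsilon/k$, Theorems 8, 13 and 14 show that the best $\delta_{DP}$ valid for all $(k,\epsilon)$-simple outlier private algorithms is, as $k-\ell\to\infty$,

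$$\delta_{DP}=\begin{cases}\exp\big(-(k-\ell)\,I_{p'/(1-p')}(\epsilon_{DP}-\ln R)+O(\ln(k-\ell))\big)&\text{if }\epsilon_{DP}>\ln R,\\[2mm]\dfrac{(\sqrt R-e^{\epsilon_{DP}/2})^2}{R-1}+O\Big(\dfrac1{k-\ell}\Big)&\text{if }\epsilon_{DP}<\ln R.\end{cases}$$

So $\ln R$ is exactly the price of arbitrary dependence.

**Techniques.** As in [GHLP12, LP15], we hide an individual by exchanging them with an equivalent one. The proof of (1) then compares the number $N$ of sampled equivalent individuals with its mean. Under dependence, $N$ need not concentrate at all. We instead compare $N$ with the total odds of the unsampled individuals, which is itself random, through a sharp exponential moment inequality.

Without concentration, we also cannot treat "probably an outlier" and "probably not an outlier" as separate cases. We join the two regimes by a stopped random deletion process, which gives the maximum of their privacy parameters rather than the sum.

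**Comparison to Related Work.** Privacy from adversarial uncertainty was formalized in [BBG+11, BGKS13]. Guarantees for counts, histograms and thresholding with independent records appear in [LLXZ18, DMKB19]. In a different model, where the population is the input, independent sampling followed by $k$-anonymization, crowd-blending or thresholding is analyzed in [LQS12, GHLP12, BC22].

For independent sampling, $I_\kappa$ is a binomial large deviation rate of the kind familiar from those analyses. In that case $\ln R$ can also be removed by convexity, since a coin of bias at most $p'$ is a mixture of coins of bias $0$ and $p'$. Our main contribution is the dependent case, which does not reduce to such mixtures (Proposition 7).

The closest result for dependent data that we know of is due to Grining and Klonowski [GK16]. They treat sums of variables with bounded dependency neighborhoods by normal approximation, and obtain a polynomially small $\delta$. They allow real-valued data, which we do not study. We allow long-range dependence and every simple outlier private algorithm, and our $\delta$ is exponentially small. Bun et al. [BDGM20] show that complex survey designs can fail to amplify ordinary differential privacy.

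Several of our tools have known origins. Identity (4) below is the finite form of the Georgii–Nguyen–Zessin formula [NZ79]. Ginibre [Gin67] used a one-sided hypothesis similar to bounded repulsion to bound the variance of a particle number from below (see also [LPRS16]). Our differential inequality is in the style of Chatterjee's concentration bounds [Cha07], which also need no high-temperature assumption. The limiting curve below $\ln R$ is the worst-case privacy curve of a mechanism with bounded range $\ln R$ [DR19, DDR20].

**Some Remarks on the Guarantee.** As in [LP15], the guarantee concerns the effect of deleting a record from the sample. It does not hide what the participation of other people reveals about an individual. Also, some restriction on the design is necessary: if the sample size is fixed, then publishing the size exposes every deletion.

**Possible Future Directions.** For fixed $\eta$, our upper and lower bounds on $\delta_{DP}$ differ by a factor $O((k-\ell)^{3/2})$, and we leave the exact prefactor open. It would also be interesting to treat fixed-size designs under a definition that replaces a record instead of deleting it.

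## 2 Outlier Privacy and Dependent Sampling

Data sets are finite multisets over a universe $X$ with $|X|\ge2$. We write $Z\approx_{\epsilon,\delta}Z'$ if $\Pr[Z\in Y]\le e^\epsilon\Pr[Z'\in Y]+\delta$ for all events $Y$, and likewise with $Z$ and $Z'$ exchanged. We omit $\delta$ when it is $0$. We write $v_+=\max\{v,0\}$ and $\mathbb E[Z;F]=\mathbb E[Z\mathbf 1_F]$.

Two records $t,t'$ *$\epsilon'$-blend* w.r.t. an algorithm $\mathcal M$ if $\mathcal M(D\uplus\{t\})\approx_{\epsilon'}\mathcal M(D\uplus\{t'\})$ for every data set $D$ [GHLP12]. They are *equivalent* if they $0$-blend.

**Definition 1** (Simple outlier privacy [LP15])**.** Let $k\ge1$ be an integer and let $\epsilon,\epsilon'\ge0$. An algorithm $\mathcal M$ is *$(k,\epsilon,\epsilon')$-simple outlier private* if $\mathcal M(D)\approx_{\epsilon/k}\mathcal M(D\setminus\{t\})$ whenever $t\in D$ $\epsilon'$-blends with at most $k$ records of $D$, counting itself. The case $\epsilon'=0$ is *$(k,\epsilon)$-simple outlier privacy*.

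**Definition 2** (Distributional differential privacy [LP15])**.** Let $\Phi$ be a class of distributions over data sets. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private w.r.t. $\Phi$* if, for every $\phi\in\Phi$, for $\mathcal D\sim\phi$, and for every $t$ with $\Pr[t\in\mathcal D]>0$,

$$\mathcal M(\mathcal D)|_{t\in\mathcal D}\approx_{\epsilon,\delta}\mathcal M(\mathcal D\setminus\{t\})|_{t\in\mathcal D}.$$

### 2.1 Sampling Designs and Repulsion

A *population* $\mathcal P$ is a finite set of individuals, each holding a record. A *design* is a distribution $\mu$ on subsets of $\mathcal P$, and a sample yields the data set of its members' records. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$.

A design is *hereditary* if its support is closed under taking subsets. For such a design and a set $S$ in its support, define the *odds* and the *total odds* by

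$$\lambda_i(S)=\frac{\mu(S+i)}{\mu(S)}\ \ (i\notin S),\qquad\lambda_i(S)=0\ \ (i\in S),\qquad B(S)=\sum_i\lambda_i(S).$$

For $i\notin S$, the probability that $i$ is sampled, given that the rest of the sample is $S$, equals $\lambda_i(S)/(1+\lambda_i(S))$.

**Definition 3** (Repulsion)**.** A design has *repulsion at most $\kappa$* if it is hereditary and, whenever $i\notin S$ and $\mu(S+i)>0$,

$$\sum_{j\in\mathcal P}\big(\lambda_j(S)-\lambda_j(S+i)\big)_+\le\kappa.$$

The term $j=i$ of this sum is $\lambda_i(S)$. Throughout the paper, given $0<p\le p'<1$, we put

$$a=\frac p{1-p},\qquad b=\frac{p'}{1-p'},\qquad R=\frac ba.$$

**Definition 4** (Bounded design)**.** A design is *$(p,p')$-bounded* if it has full support and $a\le\lambda_i(S)\le b$ for all $S$ and all $i\notin S$.

**Definition 5** (The classes $BR$ and $DS$)**.** Consider the designs that have a set $W$ of at most $\ell$ *exceptional* individuals with the following property: conditioned on any possible outcome on $W$, the design on $\mathcal P\setminus W$ has repulsion at most $\kappa$. Let $BR(\kappa,\ell)$ be the convex hull of the resulting distributions over data sets. Define $DS(p,p',\ell)$ in the same way, with the conditioned designs required to be $(p,p')$-bounded instead.

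### 2.2 Examples of Designs with Bounded Repulsion

**Example 2** (Independent Sampling)**.** The class $RS(p,p',\ell)$ of [LP15] is the convex hull of independent designs in which all but $\ell$ of the sampling probabilities lie in $[p,p']\cup\{0\}$. Individuals with probability $0$ can be discarded, and the odds of an unsampled individual do not depend on the sample. Hence

$$RS(p,p',\ell)\subseteq BR(b,\ell)\cap DS(p,p',\ell).$$

**Example 3** (Positive Dependence)**.** Let $\mu$ be hereditary and log-supermodular, i.e., $\mu(S\cup T)\mu(S\cap T)\ge\mu(S)\mu(T)$. Then $\lambda_j(S+i)\ge\lambda_j(S)$ for $j\ne i$. If all conditional sampling probabilities are at most $p'$, the repulsion is therefore at most $b$, just as for independent sampling. Interactions of any range and any order are allowed.

**Example 4** (Pairwise Interactions)**.** Let $\mu(S)\propto\prod_{i\in S}w_i\prod_{\{i,j\}\subseteq S}\varphi_{ij}$ with $w_i>0$ and $\varphi_{ij}\ge0$. Then $\lambda_j(S+i)=\varphi_{ij}\lambda_j(S)$ for $j\neq i$. If all odds are at most $b$ and $\sum_{j\ne i}(1-\varphi_{ij})_+\le\Delta$ for every $i$, the repulsion is at most $b(1+\Delta)$. This includes Ising models with couplings of both signs, and hard exclusion along a graph of maximum degree $\Delta$. Neither $b$ nor $\Delta$ needs to be small.

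Our last example is a standard class of negatively dependent designs. A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A design is *strongly Rayleigh* if $H=\sum_S\mu(S)\prod_{i\in S}z_i$ is stable. We use the following facts from [BBL09]:

- Nonzero partial derivatives of stable polynomials are stable.
- Strongly Rayleigh designs satisfy $\mu(S\cup T)\mu(S\cap T)\le\mu(S)\mu(T)$.
- Their sample size is distributed as a sum of independent Bernoulli variables.

Determinantal designs with a Hermitian kernel are strongly Rayleigh, and their Bernoulli parameters are the eigenvalues of the kernel.

**Proposition 6.** *A strongly Rayleigh design whose Bernoulli parameters are at most $p'<1$ has repulsion at most $b$.*

*Proof.* Let $H_S=(\prod_{i\in S}\partial_i)H$ and $h_S(z)=H_S(z,\dots,z)$. We show by induction that if $H_S\not\equiv0$, then all zeros of $h_S$ lie in $(-\infty,-1/b]$. For $S=\emptyset$ this is the hypothesis.

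Suppose that $i\notin S$ and $H_{S+i}\not\equiv0$, and let $\psi=h_{S+i}/h_S$. With the other variables fixed in the upper half-plane, $\partial_iH_S/H_S$ is either $0$ or $1/(z_i-\zeta)$ with $\operatorname{Im}\zeta\le0$. So $\psi$ is a nonzero real rational function with $\operatorname{Im}\psi\le0$ on the upper half-plane, and it vanishes at infinity. Its poles are therefore real and simple, with positive residues. They are zeros of $h_S$, so

$$\psi(z)=\sum_r\frac{c_r}{z+1/b_r},\qquad c_r>0,\quad0<b_r\le b.$$

Thus $\psi$ has no zeros outside $(-\infty,-1/b]$, and neither does $h_{S+i}=\psi h_S$. This completes the induction.

In particular, $\mu(S)=h_S(0)>0$ whenever $S$ is contained in a set of the support, so $\mu$ is hereditary. Since $B(S)=h_S'(0)/h_S(0)$,

$$B(S)-B(S+i)=-\frac{\psi'(0)}{\psi(0)}=\frac{\sum_rc_rb_r^2}{\sum_rc_rb_r}\le b.$$

By the second fact above, $\lambda_j(S)\ge\lambda_j(S+i)$ for all $j$. So the left side is the sum in Definition 3. □

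**Relationship to Mixtures of Independent Designs.** Because $RS$ is a convex hull, it contains some dependent designs. However, no choice of its parameters captures bounded repulsion.

**Proposition 7.** *If $X$ is infinite, then $BR(\kappa,0)\not\subseteq RS(p,p',\ell)$ for all $\kappa>0$, $0<p\le p'<1$ and $\ell\ge0$.*

*Proof.* Let $\theta=\min\{1,1/\kappa,1/b\}$ and $n>4/(\kappa\theta)$. On a block of $n$ individuals, give $S$ the weight $\kappa^{|S|}2^{(2-|S|)_+}$. The odds of an unsampled individual are nondecreasing in $|S|$ and at most $\kappa$, so the repulsion is at most $\kappa$. Moreover, $\mathbb E(-\theta)^{|S|}$ is a positive multiple of $(1-\kappa\theta)^n+3-n\kappa\theta<0$.

Take independent copies of this block, using one new record for all members of each block, and let $N_j$ be the multiplicity of the $j$th record. The repulsion is still at most $\kappa$, and with enough blocks, $\sum_j\mathbb E(-\theta)^{N_j}<-\ell$.

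Under independent sampling with probabilities $\pi_i$, each summand is a product of factors $1-\pi_i(1+\theta)$. It is always at least $-1$, and it is nonnegative unless some $\pi_i$ in it exceeds $p'$. So the sum is at least $-\ell$ throughout $RS(p,p',\ell)$. □

## 3 Achieving Distributional Differential Privacy under Dependent Sampling

We can now state the main theorem. From here on, $0\le\ell<k$ are integers and $K=k-\ell$.

**Theorem 8.** *Let $\mathcal M$ be $(k,\epsilon,\epsilon')$-simple outlier private, and let $\eta>0$.*

1. *For every $\kappa>0$, $\mathcal M$ is $(\epsilon_{DP},\delta_{DP})$-differentially private w.r.t. $BR(\kappa,\ell)$, where*
$$\epsilon_{DP}=\max\{\epsilon/k,\ \epsilon'+\eta\},\qquad\delta_{DP}=2e^{-KI_\kappa(\eta)}.$$
2. *For all $0<p\le p'<1$, $\mathcal M$ is $(\epsilon_{DP},\delta_{DP})$-differentially private w.r.t. $DS(p,p',\ell)$, where*
$$\epsilon_{DP}=\max\{\epsilon/k,\ \epsilon'+\ln R+\eta\},\qquad\delta_{DP}=2e^{-KI_b(\eta)}.$$

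**Remark.** A $(k+1,\epsilon')$-crowd-blending private algorithm [GHLP12] is $(k,k\epsilon',\epsilon')$-simple outlier private. An $\epsilon(\cdot)$-outlier private algorithm [LP15] is $(k,k\epsilon(k))$-simple outlier private whenever $\epsilon(k)<\infty$. So Theorem 8 applies to both notions.

We first record the size of the exponent. Using $r(1+\kappa)\le\kappa+r\le1+\kappa$ in the integral (2) gives

$$\frac{1-(1+\eta)e^{-\eta}}{1+\kappa}\le I_\kappa(\eta)\le\frac{\eta-1+e^{-\eta}}{1+\kappa}.\tag{3}$$

The numerator on the left is $\eta^2\int_0^1ve^{-\eta v}dv$, which is at least $(1-2/e)\eta^2\ge\eta^2/4$ for $\eta\le1$. Since $1+b=1/(1-p')$, this gives the simplified bound in Section 1.1.

Our first lemma reduces privacy to a comparison of two functions of the sample.

**Lemma 9.** *Let $\mathcal M$ be $(k,\epsilon,\epsilon')$-simple outlier private, and let $\mathcal D$ have a distribution in $BR(\kappa,\ell)$ (respectively, $DS(p,p',\ell)$). Fix a record $t$ with $\Pr[t\in\mathcal D]>0$ and a set $Y$ of outputs. Then*

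$$\big(\Pr[\mathcal M(\mathcal D\setminus\{t\})\in Y\mid t\in\mathcal D],\ \ \Pr[\mathcal M(\mathcal D)\in Y\mid t\in\mathcal D]\big)$$

*is a convex combination of pairs $(\mathbb E_\mu f,\mathbb E_\mu g)$. In each pair, $\mu$ is a design on a set $A$ with repulsion at most $\kappa$ (respectively, a $(p,p')$-bounded design), and $f,g:2^A\to[0,1]$ satisfy:*

*(i) $e^{-\epsilon'}g(S-i)\le f(S)\le e^{\epsilon'}g(S-i)$ for all $i\in S$.*

*(ii) $e^{-\epsilon/k}g(S)\le f(S)\le e^{\epsilon/k}g(S)$ whenever $|S|<K$.*

*(iii) If $\epsilon'=0$, then $f(S)=h(|S|)$ and $g(S)=h(|S|+1)$ for some $[0,1]$-valued function $h$.*

*Proof.* A conditioned mixture is a mixture of its conditioned components, so we may consider a single design, with exceptional set $W$. Order the individuals who hold $t$, and partition the event $t\in\mathcal D$ according to the first sampled holder $i_0$.

Let $A$ consist of the individuals outside $W$ whose records $\epsilon'$-blend with $t$, other than $i_0$ and the holders of $t$ before $i_0$. The event that $i_0$ is the first sampled holder depends only on the sample outside $A$. Condition further on that part of the sample, and call it $T$.

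The resulting design $\mu$ on $A$ is hereditary. Its odds are $\lambda_j(S\cup(T\setminus W))$ for $j\in A$, where $\lambda$ denotes the odds of the design conditioned on the outcome on $W$. So $\mu$ inherits the repulsion bound or $(p,p')$-boundedness. Put

$$f(S)=\Pr[\mathcal M((T-i_0)\cup S)\in Y],\qquad g(S)=\Pr[\mathcal M(T\cup S)\in Y].$$

The data sets defining $f(S)$ and $g(S-i)$ differ by replacing the record of $i$ with $t$, which gives (i). At most $|S|+1+\ell$ records of $T\cup S$ $\epsilon'$-blend with $t$, which gives (ii). If $\epsilon'=0$, we can replace every record of $S$ by $t$ without changing the output distribution, which gives (iii). □

We treat both parts of the theorem together. Call a hereditary design *$(\kappa,\rho)$-regular*, where $\rho\ge1$, if there is a function $U\ge0$ on its support such that

$$U/\rho\le B\le U,\qquad\text{and}\qquad U(S+i)\ge U(S)-\kappa\ \text{ whenever }\mu(S+i)>0.$$

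A design with repulsion at most $\kappa$ is $(\kappa,1)$-regular, with $U=B$. A $(p,p')$-bounded design on $A$ is $(b,R)$-regular, with $U(S)=b(|A|-|S|)$.

In the next three lemmas, $\mu$ is $(\kappa,\rho)$-regular, $S\sim\mu$, $N=|S|$, and $L=U/\rho$. Note that $L(S+i)\ge L(S)-\kappa$ as well. For every function $F$,

$$\mathbb E\sum_{i\in S}F(S-i,i)=\mathbb E\sum_{i:\,\lambda_i(S)>0}\lambda_i(S)F(S,i),\tag{4}$$

because both sides equal the sum of $\mu(T+i)F(T,i)$ over all $T$ and $i\notin T$ with $\mu(T+i)>0$.

The following inequality ties the sample size to the total odds, even when neither is concentrated.

**Lemma 10** (Exponential moments)**.** *For $s<\kappa^{-1}\ln(1+\kappa)$, let $u(s)=-\ln\big(1-\frac{e^{\kappa s}-1}{\kappa}\big)$. Then, in this range,*

$$\mathbb E\,e^{sU-u(s)N}\le1\quad\text{for }s\le0,\qquad\qquad\mathbb E\,e^{sL-u(s)N}\le1\quad\text{for }s\ge0.$$

*Proof.* We have $u(0)=0$ and $u'(s)=e^{\kappa s+u(s)}$. For $V\in\{U,L\}$, let $F_s(S)=e^{sV(S)-u(s)|S|}$ and $m(s)=\mathbb EF_s$. Then $m(0)=1$, and by (4),

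$$m'(s)=\mathbb E[VF_s]-u'(s)\,\mathbb E[NF_s]=\mathbb E[VF_s]-\mathbb E\sum_{i:\,\lambda_i(S)>0}\lambda_i(S)\,u'(s)F_s(S+i).$$

Also,

$$u'(s)F_s(S+i)=F_s(S)\,e^{s(V(S+i)-V(S)+\kappa)},$$

and $V(S+i)-V(S)+\kappa\ge0$. For $s\ge0$ and $V=L$, it follows that $m'(s)\le\mathbb E[(L-B)F_s]\le0$. For $s\le0$ and $V=U$, it follows that $m'(s)\ge\mathbb E[(U-B)F_s]\ge0$. In both cases $m(s)\le1$. □

We need two consequences, one for each direction of the privacy inequality.

**Lemma 11.** *Let $\eta>0$, $y=e^\eta$ and $I=I_\kappa(\eta)$. Then*

$$\mathbb E\Big[\Big(1-\frac{yU}{N+1}\Big)_+;\ N\ge K\Big]\le e^{-KI},\tag{5}$$

$$\mathbb E\Big[\exp\Big(-\frac{\eta\,(yN-L-\kappa)_+}{\kappa+y}\Big);\ N\ge K\Big]\le2e^{-KI}.\tag{6}$$

*Proof.* Let $x=1/y$. For (5), take $s=\kappa^{-1}\ln\frac{x(1+\kappa)}{\kappa+x}<0$. Then $-u(s)=\ln\frac{1+\kappa}{\kappa+x}$, so $sx-u(s)=I$ by (2). Also, $-sx\le\frac x\kappa\ln(1+\frac\kappa x)\le1$.

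Put $w=yU/(N+1)$. If $w\le1$ and $N\ge K$, then $U=xw(N+1)\le xN+xw$, and hence

$$sU-u(s)N\ge IN+sxw\ge KI-w.$$

On this event, $1-w\le e^{-w}\le e^{-KI}e^{sU-u(s)N}$. Lemma 10 now gives (5).

For (6), take $s=\eta x/(1+\kappa)$. Since $\eta x\le1/e$, we have $0<s<\frac1{1+\kappa}\le\kappa^{-1}\ln(1+\kappa)$ and $e^{s\kappa}\le e^{1/e}<2$. Since $s\le\eta/(\kappa+y)$, the integrand in (6) is at most

$$e^{-s(yN-L-\kappa)}\le2\,e^{sL-u(s)N}\,e^{-(sy-u(s))N}.$$

By Lemma 10, it remains to show that $sy-u(s)\ge I$. For $0\le v\le s$,

$$\frac1{u'(v)}=\frac{(1+\kappa)e^{-\kappa v}-1}\kappa\ge1-(1+\kappa)v>0.$$

Integrating $u'$ gives $(1+\kappa)u(s)\le-\ln(1-\eta x)=-\ln(1+x\ln x)$. The function $1+v\ln v-e^{v-1}$ is convex on $(0,1]$, and it vanishes together with its derivative at $v=1$. Hence $1+x\ln x\ge e^{x-1}$. Using (3), we conclude that

$$sy-u(s)\ge\frac{\eta+x-1}{1+\kappa}\ge I.\qquad\square$$

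We now compare $f$ with $g$. The natural plan is to use (ii) on small samples and (i) on large ones. When bounding $f$, however, this charges the samples of size $K-1$ twice, and their probability need not be exponentially small. We therefore pass the second charge down through the smaller sizes, and it shrinks geometrically along the way.

**Lemma 12.** *Let $f,g$ be $[0,1]$-valued functions satisfying (i) and (ii) of Lemma 9. With $y$ and $I$ as above, let $\gamma=\max\{e^{\epsilon/k},e^{\epsilon'}\rho y\}$. Then*

$$\mathbb Eg\le\gamma\,\mathbb Ef+e^{-KI}\qquad\text{and}\qquad\mathbb Ef\le\gamma\,\mathbb Eg+2e^{-KI}.$$

*Proof.* Let $w=yU/(N+1)$. By $U\le\rho B$, identity (4), and (i),

$$\mathbb E[wg;N\ge K]\le\rho y\,\mathbb E\Big[\frac{Bg}{N+1};N\ge K\Big]=\rho y\,\mathbb E\Big[\frac1N\sum_{i\in S}g(S-i);N>K\Big]\le\gamma\,\mathbb E[f;N>K].$$

On $\{N\ge K\}$ we use $g\le wg+(1-w)_+$ and (5), and on $\{N<K\}$ we use (ii). This proves the first inequality.

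For the second, let $z=\rho y$. Call a set $T$ in the support *good* if $L(T)\le y(|T|+1)$. A good set satisfies $B(T)\le z(|T|+1)$. Let $S_0=S$, and for $1\le j\le N$, obtain $S_j$ by deleting a uniformly random element of $S_{j-1}$. Let $G$ be the largest $j\in\{0,\dots,N\}$ such that $S_1,\dots,S_j$ are all good.

*Samples of size greater than $K$.* For every good $T$,

$$\Pr[N\ge1,\ S_1=T]=\sum_{i\notin T}\frac{\mu(T+i)}{|T|+1}=\frac{\mu(T)B(T)}{|T|+1}\le z\mu(T).$$

If $G\ge1$, then $f(S_0)\le e^{\epsilon'}g(S_1)$ by (i). Hence

$$\mathbb E[f;N>K]\le\gamma\,\mathbb E[g;N\ge K]+\Pr[N>K,\ G=0].\tag{7}$$

*Samples of size at most $K$.* Let $\mu_m$ be the restriction of $\mu$ to sets of size $m$, without renormalization. For $0\le j\le K$, define a measure on sets of size $K-j$ by

$$\sigma_j(T)=z^{-j}\Pr[N=K,\ G\ge j,\ S_j=T],$$

and let $\sigma_{K+1}=0$. We claim that $\sigma_j\le\mu_{K-j}$ for $0\le j\le K$. For $j=0$ this is an equality. If it holds for some $j<K$, then for every good $T$ of size $K-j-1$,

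$$\sigma_{j+1}(T)=\frac1z\sum_{i\notin T}\frac{\sigma_j(T+i)}{|T|+1}\le\frac{\mu(T)B(T)}{z(|T|+1)}\le\mu(T).$$

Since $\sigma_{j+1}$ vanishes on all other sets, the claim follows.

Write $\sigma(f)=\sum_T\sigma(T)f(T)$. We have $f(S_j)\le e^{\epsilon'}g(S_{j+1})$ when $G>j$, and $f(S_j)\le1$ when $G=j$. As $e^{\epsilon'}z\le\gamma$ and $z\ge y$, this gives

$$\sigma_j(f)\le\gamma\,\sigma_{j+1}(g)+y^{-j}\Pr[N=K,\ G=j]\qquad(0\le j\le K).$$

By the claim and (ii),

$$(\mu_{K-j}-\sigma_j)(f)\le\gamma\,(\mu_{K-j}-\sigma_j)(g)\qquad(1\le j\le K).$$

When we add all these inequalities, the terms with $\sigma_1,\dots,\sigma_K$ cancel on each side. We obtain

$$\mathbb E[f;N\le K]\le\gamma\,\mathbb E[g;N<K]+\mathbb E[y^{-G};N=K].\tag{8}$$

*The error term.* Adding (7) and (8) gives $\mathbb Ef\le\gamma\,\mathbb Eg+\mathbb E[y^{-G};N\ge K]$. If $G<N$, then $S_{G+1}$ is not good. Each deletion raises $L$ by at most $\kappa$, so

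$$y(N-G)<L(S_{G+1})\le L(S)+\kappa(G+1).$$

Thus $G\ge(yN-L(S)-\kappa)_+/(\kappa+y)$. This also holds trivially when $G=N$. By (6), $\mathbb E[y^{-G};N\ge K]\le2e^{-KI}$. □

*Proof of Theorem 8.* Fix a distribution in the class, a record $t$, and a set $Y$ of outputs, and apply Lemma 9. The resulting designs are $(\kappa,1)$-regular in part 1 and $(b,R)$-regular in part 2. In each case, Lemma 12 holds with $\gamma=e^{\epsilon_{DP}}$. Averaging its two inequalities over the convex combination gives the two inequalities required by Definition 2. □

## 4 Optimality of the Privacy Parameters

Let $\mathcal M_k(D)=|D|$ if $|D|>k$, and let $\mathcal M_k(D)=0$ otherwise. This is a one-bin histogram with suppression. All records are equivalent w.r.t. $\mathcal M_k$, and it is $(k,\epsilon)$-simple outlier private for every $\epsilon\ge0$.

Our lower bounds use populations with three independent parts:

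- $\ell$ exceptional individuals, who are always sampled.
- The only holder of a record $t$, sampled with odds $\kappa$ (or $b$, for the class $DS$).
- A group of $n$ individuals, of whom a random number $N$ are sampled.

Write $P_m=\Pr[N=m]$. Given $t\in\mathcal D$, the data set has size $\ell+N+1$ before $t$ is deleted, and size $\ell+N$ afterwards.

### 4.1 The Optimal Exponent

**Theorem 13.** *Let $\eta>0$. Suppose that $\mathcal M_k$ is $(\eta,\delta)$-differentially private w.r.t. $BR(\kappa,\ell)$, or that it is $(\ln R+\eta,\delta)$-differentially private w.r.t. $DS(p,p',\ell)$ and $\kappa=b$. Then*

$$\delta\ge\frac{e^{-\eta}}{16K^{3/2}}\,e^{-KI_\kappa(\eta)}.$$

*Proof.* Let $\rho=1$ in the first case and $\rho=R$ in the second. Let $x=e^{-\eta}$, $d=\lfloor Kx/\kappa\rfloor$ and $n=K+d$. On the group, give $S$ the weight $\kappa^{|S|}$ if $|S|\le K$, and $\kappa^{|S|}/\rho$ otherwise. In the first case this is independent sampling with odds $\kappa$. In the second case, the odds of every unsampled individual are $a$ or $b$. So the distribution belongs to the required class.

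The output $k+1$ has probability $P_K$ before $t$ is deleted, and $P_{K+1}$ afterwards. Since $P_{K+1}/P_K=\frac{\kappa d}{\rho(K+1)}\le\frac{xK}{\rho(K+1)}$,

$$\delta\ge P_K-\rho e^\eta P_{K+1}\ge\frac{P_K}{K+1}.$$

Let $J(v)=\int_v^1\frac{r-v}{r(\kappa+r)}dr$ and $x'=\kappa d/K$, so that $J(x)=I_\kappa(\eta)$ and $0\le x-x'\le\kappa/K$. For $d\ge1$, we have $\binom nK(K/n)^K(d/n)^d\ge\sqrt{n/(8Kd)}\ge(8K)^{-1/2}$ [CT06, Lemma 17.5.1]. For $d=0$, the left side is $1$. The total weight is at most $(1+\kappa)^n$, so by the closed form in (2),

$$P_K\ge\binom nK\frac{\kappa^K}{(1+\kappa)^n}\ge\frac{e^{-KJ(x')}}{\sqrt{8K}}.$$

Finally, $-J'(v)=\int_v^1\frac{dr}{r(\kappa+r)}\le\kappa^{-1}\ln(1/v)$. The average of $\ln(1/v)$ over $[x',x]$ is at most its average over $[0,x]$, which is $\eta+1$. Therefore $KJ(x')\le KI_\kappa(\eta)+\eta+1$. The theorem follows because $e(K+1)\sqrt{8K}\le16K^{3/2}$. □

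By Theorems 8 and 13, for fixed $\kappa$ and $\eta$, the least threshold at which $\mathcal M_k$ is $(\eta,\delta)$-differentially private w.r.t. $BR(\kappa,\ell)$ is

$$k=\ell+(1+o(1))\frac{\ln(1/\delta)}{I_\kappa(\eta)}\qquad\text{as }\delta\to0.$$

### 4.2 The Threshold for Arbitrary Dependence

We finish by showing that the term $\ln R$ in part 2 of Theorem 8 cannot be reduced.

**Theorem 14.** *Let $0<p<p'<1$ and $0\le\epsilon_{DP}<\ln R$. Put $z=e^{\epsilon_{DP}}$ and $\delta_\infty=\frac{(\sqrt R-\sqrt z)^2}{R-1}$.*

1. *For every $k>\ell$, if $\mathcal M_k$ is $(\epsilon_{DP},\delta)$-differentially private w.r.t. $DS(p,p',\ell)$, then $\delta\ge\delta_\infty$.*
2. *Every $(k,\epsilon)$-simple outlier private algorithm with $\epsilon/k\le\epsilon_{DP}$ is $(\epsilon_{DP},\delta_\infty+C/K)$-differentially private w.r.t. $DS(p,p',\ell)$, where $C$ depends only on $p$, $p'$ and $\epsilon_{DP}$.*

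*Proof.* Consider a $(p,p')$-bounded design on $n$ individuals, with size distribution $(P_m)$. By (4), $(m+1)P_{m+1}=\mathbb E[B;N=m]$. Hence, for $0\le m\le n$,

$$r_m:=\frac{P_{m+1}}{P_m}\in[v_m,Rv_m],\qquad\text{where }v_m=\frac{a(n-m)}{m+1}.$$

Also, for every $v>0$,

$$\frac{(Rv-z)(1-v)}{(R-1)v}=\frac{R+z-Rv-z/v}{R-1}\le\delta_\infty,\tag{9}$$

with equality at $v=\sqrt{z/R}$.

*Part 1.* Let $v=\sqrt{z/R}$, so that $v<1<Rv$, and let $m_0=\lfloor an/(a+v)\rfloor$. On the group, give $S$ the weight $b^{|S|-m_0}$ if $|S|\le m_0$, and $a^{|S|-m_0}$ otherwise. This design is $(p,p')$-bounded. It has $r_m=Rv_m$ for $m<m_0$, and $r_m=v_m$ for $m\ge m_0$.

As $n\to\infty$, we have $v_{m_0+j}\to v$ for each fixed $j$. So $P_{m_0+j}/P_{m_0}$ tends to $v^j$ for $j\ge0$, and to $(Rv)^j$ for $j\le0$. Since $v_m$ decreases in $m$, these ratios are dominated, for large $n$, by a sequence that decays geometrically in $|j|$. Summing over $j$ gives

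$$\Pr[N<m_0]\to\frac{1-v}{(R-1)v},\qquad\Pr[N\le m_0]\to Rv\cdot\frac{1-v}{(R-1)v}.$$

Once $m_0>k$, the event that the output is at most $\ell+m_0$ shows that $\delta\ge\Pr[N\le m_0]-z\Pr[N<m_0]$. By (9), the right side tends to $\delta_\infty$.

*Part 2.* Apply Lemma 9, and let $n=|A|$. If $n<K$, then (ii) gives both privacy inequalities with $\delta=0$. Suppose that $n\ge K$. By (iii),

$$\mathbb Ef-z\,\mathbb Eg\le P_0+\sum_{m=0}^nP_m(r_m-z)_+,$$

and $P_0\le1/r_0\le1/(an)$.

Let $c(v)=\min\big\{1,\frac{(Rv-z)_+}{(R-1)v}\big\}$, with $c(0)=0$. We claim that

$$(r-z)_+\le\delta_\infty+c(v)(r-1)\qquad\text{for all }r\in[v,Rv].$$

If $Rv\le z$, then both $c(v)$ and the left side vanish. If $v\ge z$, then $c(v)=1$, and the claim follows from $z\ge1$. Otherwise, convexity gives $(r-z)_+\le c(v)(r-v)$ on $[v,Rv]$, and $c(v)(1-v)\le\delta_\infty$ by (9). This proves the claim.

Summation by parts, with $P_{n+1}=0$, now gives

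$$\sum_{m=0}^nP_m(r_m-z)_+\le\delta_\infty+\sum_{m=0}^nc(v_m)(P_{m+1}-P_m)\le\delta_\infty+\max_{1\le m\le n}|c(v_{m-1})-c(v_m)|.$$

The function $\tau\mapsto c(a(1-\tau)/\tau)$ on $(0,1]$ is continuous, piecewise smooth, and constant near both endpoints, so it is Lipschitz. Its value at $\tau=\frac{m+1}{n+1}$ is $c(v_m)$. The maximum is therefore $O(1/n)$, and $\mathbb Ef-z\,\mathbb Eg\le\delta_\infty+O(1/K)$.

For the other direction, $\mathbb Eg-z\,\mathbb Ef\le P_n+\sum_{m=1}^n(P_{m-1}-zP_m)_+$. This is the expression we just bounded, applied to the complementary sample $A\setminus S$. The odds of that design lie in $[1/b,1/a]$, an interval with the same ratio $R$, so the same argument applies. □
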